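# Robust Colorings for Hierarchical Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study graph colorings in which the vertices are grouped in a known hierarchy. Each group charges each color a monotone concave function of the weight that the color has in that group, and the functions may differ between groups. For chordal graphs, and so for interval scheduling, we give a randomized polynomial-time algorithm that does not see the functions and finds one coloring within $O(\log^3 n)$ of optimal for all of them. The ratio is $O(\log^2 n)$ for uniform weights, and $O(\log n)$ can be achieved when the groups charge only set-up costs. All three exponents are best possible, even on disjoint unions of cliques. Polylogarithmic robustness is impossible on perfect graphs, and also with two hierarchies in place of one. Finally, even when the cost function is known, no constant ratio is achievable in polynomial time unless P = NP.

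## 1 Introduction

The jobs in a schedule usually belong to someone. A job is part of a project, the project belongs to a customer, and the customer to a region. Costs arise at each of these levels. A machine must be configured for every project that it serves, and each customer may have its own volume discount on the use of a machine. Two sets of jobs with the same total weight can then have very different costs.

Fukunaga, Halldórsson and Nagamochi [5] treated the *separable* case, in which a color class costs a concave function of its total weight. They showed that every weighted graph has one coloring within a factor of 4 of optimal for all such functions. They found it in polynomial time on interval graphs, and obtained a factor of 6 on perfect graphs. Their last open question asks whether non-separable costs can be handled on these two classes.

We answer this question for *hierarchical costs*. Let $\mathcal L$ be a laminar family of vertex sets: any two members are disjoint or nested. A color class $I$ costs
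$$f(I)=\sum_{S\in\mathcal L} f_S\big(w(I\cap S)\big),$$
where each $f_S$ is monotone and concave with $f_S(0)=0$. A coloring costs the sum of the costs of its classes. The separable case is $\mathcal L=\{V\}$. We speak of a *set-up cost* if each $f_S$ is constant on the positive reals. The algorithm is given the graph, the weights and $\mathcal L$, but not the functions.

**Our results** We determine the best simultaneous ratio on interval and chordal graphs, up to powers of $\log\log n$. There is no restriction on the depth of the hierarchy.

| Costs | Upper bound | Lower bound |
|---|---|---|
| Set-up | $O(\log n)$ | $\Omega(\log n)$ |
| Concave, uniform weights | $O(\log^2 n)$ | $\Omega(\log^2 n/\log\log n)$ |
| Concave, arbitrary weights | $O(\log^3 n)$ | $\Omega(\log^3 n/(\log\log n)^2)$ |

The upper bounds are attained in expected polynomial time. They extend to graphs given with an ordering of bounded inductive independence, such as line graphs and disk graphs. The lower bounds are unconditional and hold on disjoint unions of cliques.

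For perfect graphs the answer is negative: the best simultaneous ratio is $\Omega(n^{1/4})$, already for set-up costs on two levels. The same bound holds on interval graphs if two hierarchies are allowed. We also show that a known two-level set-up cost is NP-hard to approximate within any constant on interval graphs.

**Some specific cost functions** If $\mathcal L$ consists of $V$ and a partition into customers, a set-up cost counts the machines in use and the machines that each customer deals with. If $\mathcal L$ is a chain, set-up costs give the *max-coloring* problem, where a class pays for its heaviest vertex. If the jobs sit at the nodes of a rooted tree network, the cost of connecting a class to the root is hierarchical, also with economies of scale on each link. Section 4 extends this last example to arbitrary metrics.

**Related work** Hierarchical costs are submodular. With unit weights they are the monotone laminar concave set functions of discrete convex analysis [12]. Gijswijt, Jost and Queyranne [7] and Correa and Megow [2] studied other classes of submodular costs, for partitions into cliques. Max-coloring has a 2-approximation [14] and an approximation scheme [13] on interval graphs. We know of no earlier robust coloring result for hierarchies that branch.

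We use several known ideas. The reduction of concave functions to rent-or-buy functions is as in Goel and Estrin [8]. The random subtrees of Section 2 are those of Garg, Konjevod and Ravi [6], and Section 3 uses heavy paths [15]. Lemma 5.2 is a form of the capacity bound for percolation on trees due to Lyons [11]. A similar effect underlies the integrality gap for group Steiner trees [10].

**Organization of the paper** Section 2 treats set-up costs. Section 3 reduces concave costs to set-up costs on a different hierarchy. Section 4 gives the application to metrics, and Section 5 contains the lower bounds and the hardness result.

### 1.1 Notation

Let $G=(V,E)$ have $n\ge2$ vertices with positive weights $w_v$. Let $\Delta$ be the ratio of the largest weight to the smallest, and let $L=\lceil\lg n\rceil$. We write $[m]=\{1,\dots,m\}$ and $\chi(S)=\chi(G[S])$. Concave functions are always nondecreasing and vanish at 0, where they may jump.

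A coloring is *$\rho$-robust on $S$* if, for every concave separable cost, its restriction to $S$ costs at most $\rho$ times the optimum for $G[S]$. It is *$\rho$-robust for $\mathcal L$* if this holds for every $S\in\mathcal L$. This is equivalent to being $\rho$-approximate for every hierarchical cost on $\mathcal L$. One direction follows by summing over $S$, and the other by considering costs with a single term.

We assume that $G$ comes with an ordering of its vertices. Let $K(v)$ consist of $v$ and its earlier neighbors, and let $\beta\le n$ be an integer bounding the independence number of every $G[K(v)]$. Chordal graphs have such an ordering with $\beta=1$, computable in linear time. Line graphs have one with $\beta=2$, and disk graphs with $\beta=5$; see [16].

The *load* of a set $X$ is $d(X)=\max_{v\in V}|K(v)\cap X|$. Its *level* is $\ell(X)=\lceil\lg d(X)\rceil$, with $\ell(\emptyset)=0$. Both are monotone in $X$. We have $0\le\ell(X)\le L$ and $d(X)\le\beta\chi(X)$.

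## 2 Robust Colorings for Set-up Costs

For set-up costs we need few colors on every member of a laminar family $\mathcal H$. Add $V$ and the singletons to $\mathcal H$, and view it as a rooted tree with fewer than $2n$ nodes. Put $k(X)=2^{\ell(X)}$ and $k=k(V)$. For vertices $u,v$ let $a(u,v)=1/k(X)$, where $X$ is the smallest member containing both. In particular $a(v,v)=1$.

The algorithm forms one color class per round.

> **OPEN$(G,\mathcal H)$**
>
> Repeat $32\beta Lk$ times:
>
> 1. Scan the uncolored vertices in order. Make $v$ *active* if the sum of $a(u,v)$ over its active earlier neighbors $u$ is at most $1/2$.
> 2. *Open* $V$. Going down the tree, open each child $X$ of an open set $X'$ independently with probability $k(X)/k(X')$. A vertex is open if its singleton is.
> 3. Give the color of this round to every active open vertex that has no active open earlier neighbor.

**Theorem 2.1.** *With probability at least $1/2$, OPEN colors all of $G$ properly and uses at most $64\beta L\,2^{\ell(X)}$ colors on every $X\in\mathcal H$. Hence a coloring that approximates all set-up costs on $\mathcal H$ within a factor of $128\beta^2L$ can be found in expected polynomial time.*

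*Proof.* Each round colors an independent set. A set $X$ is open with probability $k(X)/k$, so a vertex is open with probability $1/k$. Given that $v$ is open, $u$ is open with probability $a(u,v)$. By Step 1 and the union bound, each active vertex is therefore colored with probability at least $1/(2k)$.

Fix a vertex $v$. Define the *gain* of a round as the sum of $a(u,v)$ over the vertices $u\in K(v)$ colored in it. The gain of a round is at most $\beta$. For each $j$, the vertices $u\in K(v)$ with $a(u,v)=2^{-j}$ all lie in one set of level $j$, so there are at most $2^j$ of them. The total gain over all rounds is thus at most $L+1$.

Suppose that $v$ is uncolored at the start of a round. Either $v$ is active, or its active earlier neighbors have total $a$-value above $1/2$. In both cases the gain $g$ has conditional expectation at least $1/(4k)$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbf E\big[e^{-g/\beta}\big]\le 1-\frac1{8\beta k}.$$
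Let $Z_t$ be $e^{-(\text{gain of the first } t \text{ rounds})/\beta}$ if $v$ is uncolored after round $t$, and 0 otherwise. Then $\mathbf E[Z_t]\le e^{-t/(8\beta k)}$, and a nonzero $Z_t$ is at least $e^{-(L+1)}$. So $v$ remains uncolored with probability at most $e^{1-3L}$. Summed over $v$, this is at most $2^Le^{1-3L}<0.3$.

A color appears on $X$ only if $X$ is open in its round. The number of such rounds is binomial with mean $32\beta Lk(X)$. By the Chernoff bound, it exceeds twice its mean with probability at most $e^{-10L}$. Summed over $X$, this is below $0.1$.

We can check the outcome and repeat until it succeeds. Finally, $2^{\ell(X)}\le2d(X)\le2\beta\chi(X)$ for nonempty $X$. □

## 3 Arbitrary Concave Cost Functions

We now state the main result.

**Theorem 3.1.** *Given a weighted graph with an ordering as in Section 1.1 and a laminar family $\mathcal L$, one can find in expected polynomial time a coloring that is $\rho$-robust for $\mathcal L$, where*
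$$\rho=O\big(\beta^2\log n\cdot\min\{\log(n\Delta),\ \log^2n\}\big).$$

Let $\mathcal K=\{1,2,4,\dots,2^L\}$. Let $u(S,k)$ be the least weight of a set whose removal from $S$ leaves a $k$-colorable graph. We use the following criterion.

**Lemma 3.2.** *Let $a,b\ge1$. Suppose that for each $k\in\mathcal K$, some collection of at most $ak$ classes of a coloring contains all of $S$ except for weight at most $b\cdot u(S,k)$. Then the coloring is $\max(2a,b)$-robust on $S$.*

*Proof.* On any finite set of points, a concave function agrees with a nonnegative combination of the functions $\min(x,W)$, by linear interpolation. So it suffices to treat one such function.

Consider any coloring of $G[S]$. Suppose that it has $j$ classes of weight at least $W$, and that its other classes weigh $U$ in total. Its cost is $jW+U$. If $j=0$, our cost is at most $w(S)=U$. Otherwise take $k\in\mathcal K$ with $j\le k<2j$. Then $u(S,k)\le U$, and our cost is at most $2ajW+bU$. □

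Each pair $(S,k)$ thus asks for few colors on a certain subset of $S$. These subsets may cross arbitrarily, so Theorem 2.1 does not apply to them. We first replace them by initial segments of one common ranking. We then cover those segments by a new laminar family.

Extend $\mathcal L$ to a binary tree with root $V$ and the singletons as leaves. Call the larger child of each set *heavy*, breaking ties arbitrarily, and the other child *light*. A *spine* is a maximal chain $A_1\subset\dots\subset A_m$ in which each set is the heavy child of the next. Its *top* $A_m$ is either $V$ or light. Every member of $\mathcal L$ is on exactly one spine, and every vertex lies in at most $L+1$ tops.

**A common ranking** For a map $\pi:V\to[\bar p]$, write $V_p=\{v:\pi(v)\le p\}$.

**Lemma 3.3.** *One can compute in polynomial time a map $\pi:V\to[\bar p]$, with $\bar p\le\min\{n,1+\lg(n\Delta)\}$, that has the following property. For every $S\in\mathcal L$ and $k\in\mathcal K$ there is $p\in\{0,\dots,\bar p\}$ with*
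$$d(S\cap V_p)\le2\beta k\qquad\text{and}\qquad w(S\setminus V_p)\le24(L+1)^2\,u(S,k).$$

*Proof.* For each $S$ and $k$, minimize $\sum_{x\in S}w_xz_x$ over $z\in[0,1]^S$ subject to
$$\sum_{x\in K(v)\cap S}(1-z_x)\le\beta k\qquad\text{for all }v\in V.$$
The optimum is at most $u(S,k)$. So the set $D(S,k)=\{x:z_x\ge1/2\}$ weighs at most $2u(S,k)$, and $d(S\setminus D(S,k))\le2\beta k$. If $D(S,k)$ is empty, then $p=\bar p$ works for any $\pi$, and we disregard the pair.

For each spine and each $k$, group the sets $S$ on the spine by the value of $\lceil\lg w(D(S,k))\rceil$. In each group take the largest set $S^*$ and *select* $D(S^*,k)$. This selected set $D$ serves every $S$ in its group:
$$d(S\setminus D)\le2\beta k,\qquad w(D)\le4u(S,k).\tag{3.1}$$
For one spine and one $k$, there is at most one selected weight in each range $(2^{j-1},2^j]$. The selected sets of weight below $x$ therefore weigh at most $3x$ together.

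Let $\gamma=6(L+1)^2$. We assign the ranks $1,2,\dots$ in turn. Let $U$ be the set of vertices not yet ranked. A vertex of $U$ is *blocked* if it lies in a set $D$, selected for a spine with top $A$, such that $w(D)<w(U\cap A)/\gamma$. All unblocked vertices of $U$ receive the next rank. The blocked vertices weigh at most
$$\sum_{\text{tops }A}(L+1)\cdot\frac{3\,w(U\cap A)}{\gamma}\le\frac{3(L+1)^2}{\gamma}\,w(U)=\frac{w(U)}2 .$$
So $w(U)$ at least halves in every step, which gives the bound on $\bar p$.

Now let $D$ serve $(S,k)$, let $A$ be the top of the spine of $S$, and let $p+1$ be the least rank in $D$. Then $V_p$ is disjoint from $D$. Some vertex of $D$ was unblocked when $U=V\setminus V_p$, so $w(A\setminus V_p)\le\gamma w(D)$. Both claims follow from (3.1). □

**A laminar cover** The *price* of a collection of nonempty sets is the sum of $2^{\ell(X)}$ over its members $X$.

**Lemma 3.4.** *Given $\pi:V\to[\bar p]$ with $\bar p\le n$, one can compute in polynomial time a laminar family $\mathcal H$ with the following property. Every set $Q=S\cap V_p$ with $S\in\mathcal L$ is covered by members of $\mathcal H$ of total price at most $\min\{\bar p,20L^2\}\cdot2^{\ell(Q)}$.*

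*Proof.* If $\bar p\le20L^2$, take the nonempty sets $S\cap\pi^{-1}(p)$. Each $Q$ is a union of at most $\bar p$ of these. It remains to construct a family with factor $20L^2$. Write $\ell(S,p)=\ell(S\cap V_p)$, which is monotone in both arguments.

*Construction.* Consider a spine $A_1\subset\dots\subset A_m$. Let $B_1=A_1$ and $B_i=A_i\setminus A_{i-1}$. For $i\ge2$, the set $B_i$ is the top of another spine, and $|B_i|\le|A_m|/2$. A pair of integer intervals $I\subseteq[m]$ and $Y\subseteq[\bar p]$ represents the vertex set
$$X(I,Y)=\Big\{v\in\bigcup_{i\in I}B_i:\ \pi(v)\in Y\Big\}.$$
The *size* of $I$ is $\sum_{i\in I}|B_i|$. A *median* of $I$ is an index such that the part of $I$ on either side of it has at most half the size of $I$.

We process the spines from the root down. Each spine receives a partition $\mathcal Y$ of $[\bar p]$ into intervals; the spine of $V$ receives $\{[\bar p]\}$. The pairs $([m],Y)$ with $Y\in\mathcal Y$ are the *cells* of generation 0. A cell $(I,Y)$ is *final* if $|I|=1$. Every other cell is split in two steps.

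1. Cut $I$ into the maximal intervals on which $i\mapsto\ell(A_i,\max Y)$ is constant. Also cut on both sides of a median of $I$. This gives at most $L+3$ pairs $(I',Y)$, called *blocks*.
2. For each block $(I',Y)$, cut $Y$ into the maximal intervals $Y'$ on which $p\mapsto\ell(A_{\max I'},p)$ is constant. The resulting pairs $(I',Y')$, at most $L+1$ per block, are cells of the next generation.

For $i\ge2$, the final cells $(\{i\},Y)$ define a partition $\mathcal Y_i$ of $[\bar p]$. We pass it to the spine with top $B_i$.

Let $\mathcal H$ consist of the singletons and the nonempty vertex sets of all cells and blocks. It arises by successive refinement, so it is laminar. In a non-final cell of generation $g$, the size of $I$ is at most $|A_m|/2^g$. In particular, the construction takes polynomial time.

*The partitions stay small.* Fix $i\ge2$. At each generation, the intervals $Y$ of the cells with $i\in I$ partition $[\bar p]$, if final cells are carried along. Suppose that such a cell is split. Let $(I',Y)$ be its block containing $i$, and let $e=\max I'$. Step 1 ensures that $\ell(A_e,\max Y)=\ell(A_i,\max Y)$. The number of cuts that Step 2 makes in this block is thus at most
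$$\ell(A_e,\max Y)-\ell(A_e,\min Y)\ \le\ \ell(A_i,\max Y)-\ell(A_i,\min Y).$$
Over disjoint intervals $Y$, the right-hand side sums to at most $L$. So an entire generation adds at most $L$ intervals to the partition.

The index $i$ lies in non-final cells for at most $1+\lg(|A_m|/|B_i|)\le2\lg(|A_m|/|B_i|)$ generations. Hence
$$|\mathcal Y_i|\le|\mathcal Y|+2L\lg(|A_m|/|B_i|).$$
The logarithms telescope from the root down, so every spine receives at most $1+2L^2$ intervals.

*The cover.* Let $Q=A_t\cap V_p=X([t],[p])$ and $\kappa=\ell(Q)$. We may assume $|Q|\ge2$, so that $m\ge2$ and $p\ge1$. We use two facts.

(i) *If a cell $(I,Y)$ has $\max Y\le p$, then its part of $Q$ can be covered at price at most $4\cdot2^\kappa$.* A final cell of this kind is contained in $Q$ or disjoint from it. For a non-final cell, take its blocks $(I',Y)$ with $\min I'\le t$. Such a block has level at most
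$$\ell(A_{\max I'},\max Y)=\ell(A_{\min I'},\max Y)\le\kappa.$$
These upper bounds are distinct for different blocks, apart from at most two repetitions caused by the median. A geometric sum gives the claim.

(ii) *If a block $(I',Y)$ has $\max I'\le t$, then its part of $Q$ can be covered at price at most $2\cdot2^\kappa$.* Take its cells $(I',Y')$ with $\min Y'\le p$. Such a cell has level at most
$$\ell(A_{\max I'},\max Y')=\ell(A_{\max I'},\min Y')\le\kappa,$$
and these upper bounds are distinct.

Call a non-final cell a *corner* if $t\in I$ and $p\in Y$. In generation 0 there is one corner. At most $2L^2$ other cells of that generation meet $Q$, and (i) applies to them.

When a corner is split, (ii) applies to all of its blocks that meet $Q$, except possibly one with $\min I'\le t<\max I'$. In that block, at most $L$ cells have $\max Y'<p$, and (i) applies to them. The only other cell of the block that can meet $Q$ is the next corner.

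A non-final cell has size at least 2, so there are at most $L$ corners. The total price is at most
$$\big(8L^2+L(2(L+3)+4L)\big)\,2^\kappa\le20L^2\,2^\kappa.\qquad\square$$

*Proof of Theorem 3.1.* Compute $\pi$ by Lemma 3.3 and $\mathcal H$ by Lemma 3.4, and apply Theorem 2.1 to $\mathcal H$.

Given $S\in\mathcal L$ and $k\in\mathcal K$, take $p$ from Lemma 3.3. Then $2^{\ell(S\cap V_p)}\le4\beta k$. The number of colors on $S\cap V_p$ is at most $64\beta L$ times the price of its cover. So Lemma 3.2 applies with
$$a=256\,\beta^2L\min\{\bar p,20L^2\},\qquad b=24(L+1)^2.\qquad\square$$

**Remark:** Every monotone sub-additive function is within a factor of 2 of a concave one [5, Lemma 2.3]. The same coloring is therefore $2\rho$-approximate when the functions $f_S$ are only monotone and sub-additive.

## 4 Cost Coloring in Metric Spaces

Suppose that the jobs and a depot are located at the points of a metric space with at most $n+1$ points. To serve a class $I$, we choose a path from each of its jobs to the depot. A link $xy$ that carries total weight $z$ costs $\mathrm{dist}(x,y)\,g(z)$, where $g$ is concave. Let $f_g(I)$ be the least cost of such a network.

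If $g=1$ on the positive reals, then $f_g(I)$ is the length of a Steiner tree. This is within a factor of 2 of the shortest tour through $I$ and the depot.

**Corollary 4.1.** *For a chordal graph and a metric as above, one can sample in expected polynomial time a coloring whose expected cost is within $O(\log^4n)$ of optimal for each $f_g$. The algorithm does not depend on $g$. For Steiner tree and tour costs, an expected ratio of $O(\log^2n)$ can be achieved.*

*Proof.* We follow Awerbuch and Azar [1]. By [3, 9], we can sample a tree $T$ on the points such that $\mathrm{dist}_T\ge\mathrm{dist}$ and $\mathbf E[\mathrm{dist}_T(x,y)]=O(\log n)\,\mathrm{dist}(x,y)$ for all $x,y$. Let $S_e$ be the set of jobs that the tree edge $e$ separates from the depot. These sets form a laminar family, and
$$f_g^T(I)=\sum_e\mathrm{length}(e)\,g\big(w(I\cap S_e)\big)$$
is a hierarchical cost with $f^T_g\ge f_g$.

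Route each link of an optimal network for $I$ along $T$. Since $g$ is monotone and sub-additive, this shows that $\mathbf E[f_g^T(I)]=O(\log n)f_g(I)$ for every fixed $I$. Apply this to the classes of an optimal coloring. The first claim then follows from Theorem 3.1, and the second from Theorem 2.1. □

## 5 Limitations and Hardness

**The exponents are optimal** The graphs in the next theorem are disjoint unions of cliques, and hence proper interval graphs.

**Theorem 5.1.** *For all large $n$, and in each of the following cases, there is an $n$-vertex disjoint union of cliques with a laminar family for which no coloring is $\rho$-robust:*

- *(a) $\rho=\Omega(\log n)$, even if only set-up costs are considered;*
- *(b) $\rho=\Omega(\log^2n/\log\log n)$, with uniform weights;*
- *(c) $\rho=\Omega(\log^3n/(\log\log n)^2)$, with integer weights of $O(\log^2n)$ bits.*

One logarithmic factor comes from the following lemma. Take a complete 4-ary tree of height $h\ge1$. A *sample* is formed by starting at the root and proceeding from each visited node to two of its children, chosen uniformly and independently of all other choices. It reaches $2^h$ leaves.

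**Lemma 5.2.** *Give each leaf a finite list of colors, and let $P(z)$ be the union of the lists below the node $z$. The expected number of distinct colors in the lists of a sample is at most*
$$\frac{10}{h^2}\sum_{i=1}^h2^{i-h}\sum_{z\text{ of height }i}|P(z)|.$$

*Proof.* By linearity it suffices to treat one color that occurs in some list. Let $\nu_i$ be $2^{i-h}$ times the number of nodes $z$ of height $i$ that have this color in $P(z)$. Let $q(z)$ be the probability that a sample started at $z$ finds the color.

Suppose that the children of $z$ have probabilities $q_1,\dots,q_4$, and put $\sigma=\sum_{j<j'}q_jq_{j'}$. Then
$$q(z)=\frac12\sum_jq_j-\frac\sigma6,\qquad q(z)^2\le\frac14\sum_jq_j^2+\frac\sigma2.$$
With $F(q)=q+q^2/6$, this gives $F(q(z))+q(z)^2/6\le\frac12\sum_jF(q_j)$.

Let $\Phi_i=2^{i-h}\sum F(q(z))$, summed over the nodes of height $i$. Since $q\ge\frac67F(q)$, the Cauchy–Schwarz inequality yields
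$$\Phi_{i-1}\ge\Phi_i+\frac6{49}\cdot\frac{\Phi_i^2}{\nu_i}.$$
As $\Phi_i\le\frac76\nu_i$, it follows that
$$\frac1{\Phi_i}-\frac1{\Phi_{i-1}}\ge\frac78\cdot\frac6{49\,\nu_i}\ge\frac1{10\,\nu_i}.$$
Summing over $i$, we get
$$\frac1{q(\text{root})}\ge\frac1{\Phi_h}\ge\sum_{i=1}^h\frac1{10\,\nu_i}\ge\frac{h^2}{10\sum_i\nu_i}.\qquad\square$$

The other factors come from $T$ types of cliques, which are forced to use mostly different colors.

*Proof of Theorem 5.1.* Take integers $h\ge2$, $D\ge0$ and $1\le T\le1+D(D+1)/2$. Put
$$\rho=hT/80,\qquad R=2\rho,\qquad B=hT,\qquad M=2hT(h+D+1).$$
We construct an instance with no $\rho$-robust coloring, and choose the parameters at the end.

*The tree and the types.* Start with a complete $B$-ary tree of height $D$, whose leaves we call *junctions*. Make each junction the root of a complete 4-ary tree of height $h$, whose leaves we call *sites*. There are $s=4^hB^D$ sites.

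Define sets $J_1,\dots,J_T\subseteq[D]$, starting with $J_1=\emptyset$. Insert the element $D$ and decrease it one step at a time until it equals 1. Insert $D$ again and decrease it until it equals 2, and so on. There are $D(D+1)/2$ moves in all, and we use the first $T-1$. Each move increases $|J\cap[i]|$ by one for one value of $i$, and leaves the other values unchanged.

A *$\tau$-sample* starts at the root. From a node of height $h+i$ with $i\ge1$, it proceeds to all children if $i\in J_\tau$, and to one uniformly random child otherwise. Below the junctions it proceeds as in Lemma 5.2.

If a $\tau$-sample visits a node $z$, it reaches exactly $k_\tau(z)$ sites below $z$. Here $k_\tau(z)=2^i$ at height $i\le h$, and $k_\tau(z)=2^hB^{|J_\tau\cap[i]|}$ at height $h+i$. These numbers are nondecreasing in $\tau$. Let $m_\tau=k_\tau(\text{root})$.

*List systems.* A *list system* gives each site $x$ lists $P_1(x)\subseteq\dots\subseteq P_T(x)$. We require that the union $P_\tau(z)$ of the $\tau$-th lists below any node $z$ satisfies $|P_\tau(z)|\le Rk_\tau(z)$. A $\tau$-sample is *deficient* if the $\tau$-th lists of its sites contain at most $\frac34m_\tau$ colors together.

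We claim that every list system has a type $\tau$ whose samples are deficient with probability at least $1/2$. For a site $x$ below a junction $y$, call a color of $P_\tau(x)$ *old* if it lies in $P_{\tau-1}(y)$, and *new* otherwise. Here $P_0=\emptyset$.

For $\tau\ge2$ there is a height above the junctions at which $k_{\tau-1}(z)=k_\tau(z)/B$. A $\tau$-sample visits $m_\tau/k_\tau(z)$ nodes $z$ of this height, and its old colors lie in their sets $P_{\tau-1}(z)$. So it has at most $Rm_\tau/B\le m_\tau/4$ old colors.

Now let $z$ have height $i\le h$. The sets of new colors below $z$, for the different types, are disjoint subsets of $P_T(z)$. Their sizes add up to at most $R2^i$. Apply Lemma 5.2 below a junction $y$ to the new colors of each type. The $T$ expectations add up to at most $10R2^h/h=T2^h/4$.

For some $\tau$, then, the expectation averaged over $y$ is at most $2^h/4$. A $\tau$-sample visits all junctions with equal probability, so its expected number of new colors is at most $m_\tau/4$. By Markov's inequality, it has at most $m_\tau/2$ new colors with probability at least $1/2$. This proves the claim.

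*The graph.* Each site has at most $R$ colors. Up to renaming colors, there are therefore at most $(RsT+1)^{Rs}$ list systems. Draw $N=1+\lceil8Rs\ln(RsT+1)\rceil$ independent samples of each type. For a fixed system and its type $\tau$, Hoeffding's inequality shows that fewer than $N/4$ of the $\tau$-samples are deficient with probability at most $e^{-N/8}$. By the union bound we can fix the samples so that, for every list system, at least a quarter of the samples of some type are deficient.

For each $\tau$-sample, form a clique with one vertex of type $\tau$ at each of its sites. Let $c_\tau=M^{T-\tau}m_T/m_\tau$, which is an integer. In the weighted version, give these vertices weight $c_\tau$. In the uniform version, take $c_\tau$ disjoint copies of the clique with unit weights. In both versions the total weight $W_\tau$ of type $\tau$ satisfies $W_{\tau+1}=W_\tau/M$.

The graph is the disjoint union of all these cliques. For each node $z$, the laminar family contains the set $S_z$ of vertices at sites below $z$.

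*No coloring is $\rho$-robust.* Suppose that one is. Fix $z$ and $\tau$, and let $U$ be the weight of the vertices in $S_z$ of type greater than $\tau$. We claim that there is a set $C_\tau(z)$ of at most $Rk_\tau(z)$ colors such that the vertices of $S_z$ with other colors weigh at most $RU$.

If $U=0$, then $\chi(S_z)\le k_\tau(z)$, and the claim follows from robustness for the set-up cost. Otherwise let $W=U/k_\tau(z)$. Under the cost $\min(x,W)$, the optimum on $S_z$ is at most $2U$, so our coloring costs at most $RU$. We can take as $C_\tau(z)$ the colors that have weight at least $W$ in $S_z$.

Call a vertex $v$ of type $\tau$ *stray* if its color is outside $C_{\tau'}(z)$ for some $\tau'\ge\tau$ and some $z$ with $v\in S_z$. The nodes of one height give disjoint sets $S_z$, and there are $h+D+1$ heights. So the stray vertices of type $\tau$ weigh at most
$$R(h+D+1)\sum_{\tau'\ge\tau}\ \sum_{\tau''>\tau'}W_{\tau''}\ \le\ R(h+D+1)\frac{4W_\tau}M\ =\ \frac{W_\tau}{20}.$$

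Let $P_\tau(x)$ be the set of colors of the non-stray vertices of type at most $\tau$ at the site $x$. Then $P_\tau(z)\subseteq C_\tau(z)$, so this is a list system. For some type, at least a quarter of the cliques are deficient. In each of these cliques at least a quarter of the vertices are stray. So at least $1/16$ of the weight of that type is stray, a contradiction.

*Parameters.* We choose as follows.

- For (a), take $D=0$ and $T=1$. Then always $U=0$, so only set-up costs were used.
- For (b), take the uniform version with $D=T=\lfloor h/\lg h\rfloor$.
- For (c), take the weighted version with $D=\lfloor h/\lg h\rfloor$ and $T=1+D(D+1)/2$.

In all cases $B$ and $M$ are polynomial in $h$, and the graph has $2^{O(h)}$ vertices. In (c) the weights have $O(h^2)$ bits. Choose $h=\Theta(\log n)$ and pad with isolated vertices outside the family. The stated bounds follow from $\rho=hT/80$. □

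**Perfect graphs and two hierarchies** The factor 4 of [5] exists in every graph. For hierarchical costs, the structure of both the graph and the family matters.

**Theorem 5.3.** *In each of the following settings there are arbitrarily large instances in which every coloring uses $\Omega(n^{1/4})\,\chi(S)$ colors on some set $S$ of the family:*

- *(a) the graph is a cograph, and hence perfect, and the family consists of $V$ and a partition of $V$;*
- *(b) the graph is a disjoint union of cliques, and the family is the union of two partitions of $V$.*

*Proof.* (a) Let $k$ be a large multiple of 4, and let $N=k\lceil\lg k\rceil$ and $m=kN$. The vertices form an array with $m$ rows and $N$ columns. Give each vertex an independent uniform label from $[k]$. Join two vertices if they are in the same column and have different labels. The result is a $k$-colorable cograph. The partition consists of the rows, which are independent sets.

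Suppose that a coloring uses at most $k^2/4$ colors in all, and at most $k/4$ on each row. Within a column, all vertices of one color have the same label. The coloring therefore determines a list for each row and, for each column, a map from colors to labels (extended arbitrarily to unused colors).

There are at most $k^{km/2}\le2^{mN/2}$ choices of lists and at most $k^{k^2N/4}\le2^{mN/4}$ choices of maps. For a fixed choice, each vertex must have one of at most $k/4$ labels. This happens for all vertices with probability at most $4^{-mN}$. So some labeling admits no such coloring. Since $n=mN\le k^4$, the claim follows.

(b) Let $V=\mathbb Z_m\times\mathbb Z_m$, and join $(i,j)$ to $(i',j')$ if $i+j=i'+j'$. The two partitions are the rows and the columns, all of which are independent sets. A color class that meets $a$ rows and $b$ columns has at most $\min(m,ab)\le\sqrt m\,(a+b)/2$ vertices. If each row and column sees at most $\rho$ colors, summing over the colors gives $m^2\le\sqrt m\cdot m\rho$. Thus $\rho\ge\sqrt m=n^{1/4}$. □

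**NP-hardness** Knowing the cost function does not restore a constant ratio.

**Theorem 5.4.** *For every constant $c$, it is NP-hard to approximate a given set-up cost within a factor of $c$. This holds on disjoint unions of cliques, with $\mathcal L$ consisting of $V$ and a partition of $V$.*

*Proof.* We may assume that $c$ is a positive integer. Let $r=4c$ and $\epsilon=1/(3r)$. For an $N$-vertex graph $H$, it is NP-hard to distinguish $\chi(H)\le N^\epsilon$ from $\alpha(H)\le N^\epsilon$ [4, 17]. Let $k=\lfloor N^\epsilon\rfloor$.

Let $G$ be the disjoint union of copies of all cliques of $H$ with at most $r+1$ vertices. For each vertex $x$ of $H$, the copies of $x$ form a group $S_x$. A color class costs $N/k$ plus the number of groups that it meets. If $\chi(H)\le k$, then $G$ has a coloring of cost at most $2N$.

Conversely, suppose that $G$ has a coloring of cost at most $2cN$. It has at most $2ck$ colors, and at least $N/2$ groups see at most $r$ colors each. So there is a set $Z$ of at least $N/(2(2ck+1)^r)$ vertices of $H$ whose groups all see the same set of at most $r$ colors.

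The set $Z$ contains no clique of size $r+1$, since the copy of such a clique could not be colored. The standard bound on Ramsey numbers gives $|Z|\le(\alpha(H)+1)^r$. If $\alpha(H)\le N^\epsilon$, then $N=O(N^{2r\epsilon})=O(N^{2/3})$, which fails for large $N$. A $c$-approximation therefore distinguishes the two cases. □

## 6 Conclusions

On interval and chordal graphs, the best simultaneous ratio for one hierarchy is $(\log n)^{3-o(1)}$. It drops to $(\log n)^{2-o(1)}$ for uniform weights and to $\Theta(\log n)$ for set-up costs. Several questions remain.

- What are the correct powers of $\log\log n$ in the two concave cases?
- Can a known hierarchical cost be approximated better than the simultaneous bounds allow? Theorem 5.4 excludes only constant ratios.
- Does a known hierarchical cost admit a polylogarithmic approximation on perfect graphs, where no robust coloring with such a ratio need exist?
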